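# HOW FAST DO SPIKES CARRY INFORMATION? SIX LAYERS PER INTERSPIKE INTERVAL

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a deep spiking neural network (SNN) run before its last layer reflects its input? Speed is the usual argument for spike timing, and nothing obvious limits it: spikes may be passed on within a time step, steps may be arbitrarily short, and layers arbitrarily wide. We show that wide causal networks with Gaussian weights nevertheless obey a speed limit, whatever their neuron model and synaptic filters. If no neuron fires with probability above $p<1/6$ per step, then after $T$ steps the dependence of the kernel on the overlap of two inputs is exponentially small beyond depth $6pT/(1-6p)$. The constant is sharp. As $p\to0$, resonate-and-fire networks carry the overlap asymptotically intact through $(6-o(1))pT$ layers, and integrate-and-fire networks carry it through $(2\sqrt3-o(1))pT$. If spikes are reduced to counts on a grid of $\Delta$ steps, the best speed is of order $\min\{p,1/\Delta\}$. For speed, timing therefore matters down to the scale of the interspike interval and no further.

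## 1 Introduction

The classical case for timing codes concerns latency. Counting spikes takes time, and a deep network pays this cost in every layer, whereas a single well-timed spike might suffice (Thorpe et al., 2001). The classical reply is that a large population can report a rate almost instantly (Knight, 1972; van Rossum et al., 2002). Neither argument gives the speed of the fastest possible code, so neither says how much is lost by counting.

Anonymous (2027) provides a model in which this can be decided. That paper derives a temporal kernel for wide leaky integrate-and-fire (LIF) networks with Gaussian weights. At fixed depth and horizon, it gives sufficient conditions for the kernel to factor through spike counts, and an example in which it does not. It also observes local contraction with depth at 280 parameter settings with four time steps. It leaves open growing horizons, any general law for depth, and whether timing improves the best achievable performance.

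We determine the optimal trade-off between depth and latency in this model, over all causal neurons. The starting point is that a hidden neuron sees a Gaussian martingale and must describe it by spikes as it unfolds. The time integral of its tracking error is a delay, and delays add over layers. Width does not remove the delay, because different neurons track independent projections of the preceding layer. *The contributions are:*

i. A sharp lower bound on the error of tracking a Gaussian martingale by rare spikes, for every variance profile (Theorem 3.1).

ii. A speed limit for the full nonlinear kernel, uniform over neuron models, causal filters and layerwise tuning (Theorem 3.2).

iii. Networks that attain the limit of six layers per interspike interval (Theorem 3.3).

iv. The order of the optimal speed at every firing rate and temporal resolution (Corollary 4.1).

## 2 Related Work

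**Wide networks and depth.** Depth scales of scalar kernel recursions go back to Poole et al. (2016) and Schoenholz et al. (2017). Blumenfeld et al. (2019) relate depth to the number of quantization levels. Hermite expansions are a standard tool for such recursions (Daniely et al., 2016; Joudaki & Hofmann, 2024). These models have no time axis. Araya et al. (2025) bound the noise sensitivity of random SNNs from above, which does not give a lower bound on latency.

**Latency of SNNs.** Conversion error has been analysed as a function of the horizon (Rueckauer et al., 2017; Bu et al., 2022). Recent work treats pipelined firing (Yan et al., 2026) and the lag of LIF networks behind a rate network (Oh & Lee, 2026). Each concerns particular neurons. We know of no earlier latency bound over all causal neurons in this model.

**Event-triggered estimation.** Brownian motion sampled at rate $p$ can be tracked with mean-square error $1/(6p)$ and no better (Åström & Bernhardsson, 2002; Guo & Kostina, 2019). This is the origin of our constant, and our optimal neuron is a form of Guo and Kostina's sign-of-innovation code. Their result does not bound a network, because each layer can choose when its variance arrives. Theorem 3.1 shows that no schedule beats the constant. The rearrangement step of its proof follows Hajek et al. (2008) and Lipsa & Martins (2011).

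**Information velocity.** Domanovitz et al. (2023) obtain a positive velocity along a line of Gaussian channels with feedback, by letting every relay refine a linear estimate. Our construction borrows this idea. Their results are achievability bounds under a power constraint.

## 3 From Spike Tracking to a Speed Limit

We first isolate the part of the kernel that depends on which neurons fire (Section 3.2). We then bound the delay at one neuron (Section 3.3), pass to the network (Section 3.4), and attain the bound (Section 3.5). Proofs are in Appendix A.

### 3.1 Setup: wide causal networks

As in Anonymous (2027), the spike paths of layer $\ell$ pass through a filter $\mathbf A_\ell\in\mathbb R^{T\times T}$ and through independent $\mathcal N(\mu_\ell/n,\sigma_\ell^2/n)$ weights, where $n$ is the width. We work in the wide limit. Let $\mathbf S^\ell(x)\in\{0,1\}^T$ be the path of a typical neuron on input $x$, and put $\mathbf K^\ell(x,x')=\mathbb E\,\mathbf S^\ell(x)\mathbf S^\ell(x')^\top$. The drives of a neuron in the next layer are jointly Gaussian, with

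$$\mathbb E\,\mathbf H(x)=\mathbf b_\ell+\mu_\ell\mathbf A_\ell\,\mathbb E\,\mathbf S^\ell(x),\qquad \operatorname{Cov}(\mathbf H(x),\mathbf H(x'))=\sigma_\ell^2\mathbf A_\ell\mathbf K^\ell(x,x')\mathbf A_\ell^\top. \tag{1}$$

Its spikes are

$$S^{\ell+1}_t(x)=\psi_{\ell,t}\big(H_1(x),\dots,H_t(x);\zeta,\xi(x)\big). \tag{2}$$

Here $\zeta$ collects random neuron parameters and $\xi(x)$ is noise drawn afresh for each input. They are independent of each other and of the drives.

The network is *causal*: every $\mathbf A_\ell$ is lower triangular. A nonzero diagonal is allowed, so no transmission delay is built in. The measurable maps $\psi_{\ell,t}$ are arbitrary, which covers leaky, adaptive, resonant and stochastic neurons. All our results concern the recursion (1)–(2). For LIF neurons whose drives almost surely avoid threshold boundaries, it is the limit of finite networks (Anonymous, 2027, Theorem 3.2).

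A readout $\mathbf a\in\mathbb R^T$ gives the kernel $K(x,x')=\mathbf a^\top\mathbf K^L(x,x')\mathbf a$.

### 3.2 Population statistics and pattern information

Start the recursion with $\mathbf S^0(x)$ and $\mathbf S^0(x')$ independent, keeping their marginal laws. This corresponds to relabelling at random the input neurons of one input. Call the resulting kernel $K_{\rm sh}$. It sees only population statistics, such as mean activity, and these can cross all layers at once. The difference $K-K_{\rm sh}$ contains all dependence on how the two input patterns overlap.

Put $\Gamma(x)=K(x,x)-K_{\rm sh}(x,x)$, which lies in $[0,K(x,x)]$. Let $\rho$ be the largest correlation between a linear statistic of $\mathbf S^0(x)$ and one of $\mathbf S^0(x')$. A *projection encoder* makes $\mathbf S^0(x)$ a function of $\langle\eta,x\rangle$, where $\eta$ is standard Gaussian and $x$ is a unit vector in dimension at least two. For such encoders Mehler's formula gives $\rho\le|\langle x,x'\rangle|$.

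The drives split in the same way. Let $\omega_0$ be trivial. Given $\omega_\ell$, set $\bar{\mathbf S}=\mathbb E[\mathbf S^\ell\mid\omega_\ell]$ and $\tilde{\mathbf S}=\mathbf S^\ell-\bar{\mathbf S}$. Their second moments add up to $\mathbf K^\ell$. Hence $\mathbf H=\bar{\mathbf H}+\tilde{\mathbf H}$ for independent Gaussian fields, where $\tilde{\mathbf H}$ is centered and carries the covariance due to $\tilde{\mathbf S}$. Define

$$\omega_{\ell+1}=(\bar{\mathbf H}(x),\bar{\mathbf H}(x'),\zeta).$$

This is the identity of the neuron: its parameters and the part of its drive that relabelling does not change.

We consider three classes of networks.

- **Bounded rate, $\mathsf R_p$.** In each hidden layer, $\mathbb P(S^\ell_t=1\mid\omega_\ell)\le p$ almost surely, for all $t$ and both inputs. We call $1/p$ the interspike interval.
- **Counts on a grid, $\mathsf G_\Delta$.** Filters and readout use only the counts in completed windows $(j\Delta-\Delta,j\Delta]$. This is temporal resolution $\Delta$ in the sense of Anonymous (2027). The class $\mathsf G_1$ contains every causal network.
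- **Counts in free windows, $\mathsf W_\Delta$.** Filters and readout use only counts in completed windows. Each layer has its own windows, with right endpoints at least $\Delta$ apart.

The rate bound has to hold for each neuron, since a population average can be lowered at no cost by adding silent neurons.

### 3.3 One neuron: tracking with rare spikes

**Theorem 3.1 (Tracking inequality).** *Let $g_1,g_2,\dots$ be independent standard Gaussians, and let $X_t=\sum_{q\le t}v_qg_q$ for a finitely supported sequence $v$. Let $s_t\in\{0,1\}$ be a function of $g_1,\dots,g_t$ and independent noise, with $\mathbb P(s_t=1)\le p$. Put $D_t=\mathbb E\operatorname{Var}(X_t\mid s_1,\dots,s_t)$. Then for $0<w<1$,*

$$\sum_{t\ge1}w^tD_t\ \ge\ \frac{1/6-p}{p+(1-w)/2}\sum_{t\ge1}w^tv_t^2. \tag{3}$$

Letting $w\to1$, each unit of variance waits on average at least $1/(6p)-1$ steps before it is reported. Sending the variance in bursts does not lower this bound, and neither does the information carried by silence. The proof rests on an invariant of diffusion with resetting: under optimal tracking, the logarithm of the error is never more concentrated than it is for the triangular law.

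### 3.4 The whole network: a speed limit

Assign to each class a delay $d$ and a time scale $\tau$:

| class | $d$ | $\tau$ |
|---|---|---|
| $\mathsf R_p$, $p<1/6$ | $1/(6p)-1$ | $1/(2p)$ |
| $\mathsf G_\Delta$ | $(1-2/\pi)\Delta$ | $\Delta$ |
| $\mathsf W_\Delta$ | $\Delta^{1/3}/4$ | $2\Delta$ |

**Theorem 3.2 (Speed limit).** *Take any network in one of these classes and two inputs with $0<\rho<1$. If $T\le(1-\varepsilon)dL$ with $0<\varepsilon<1$, then*

$$|K(x,x')-K_{\rm sh}(x,x')|\le\rho\exp\!\Big(-\frac{\gamma\varepsilon^2d}{16\tau}L\Big)\sqrt{\Gamma(x)\Gamma(x')},\qquad \gamma=\min\Big\{1,\frac{\log\rho}{\log(\varepsilon/8)}\Big\}. \tag{4}$$

*If $\rho=0$, the left side vanishes.*

For $\mathsf R_p$ we have $d/\tau=(1-6p)/3$, so the exponent does not deteriorate as time steps shrink. At a peak rate of $f$ spikes per second, the asymptotic cost is at least $1/(6f)$ seconds per layer, however precise the spikes.

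With no rate bound, the class $\mathsf G_1$ gives a limit of $\pi/(\pi-2)<2.76$ layers per step. In particular, at fixed $T$ the pattern part of the kernel contracts exponentially for all neurons and all causal filters. The single-input moments need not converge.

### 3.5 The limit is attained

Consider the soft-reset neuron

$$u_t=\lambda z_{t-1}+h_t,\qquad s_t=\mathbf 1\{u_t\ge\vartheta\},\qquad z_t=u_t-\vartheta s_t. \tag{5}$$

For $\lambda=1$ this is the integrate-and-fire neuron. For $\lambda=-1$ it is a resonate-and-fire neuron (Izhikevich, 2001) of period two. Its spikes signal that the tracking error has reached $\pm\vartheta$, and the parity of the spike time gives the sign.

Call a sequence of networks with projection encoders and $L\to\infty$ *faithful* if

$$\sup_{|x|=|x'|=1}|K(x,x')-\langle x,x'\rangle|\to0 .$$

Its *speed* is $\liminf L/T$.

**Theorem 3.3 (Attainment).** *For every sufficiently small $p$, the class $\mathsf R_p$ contains faithful sequences with the following speeds, where $o(1)\to0$ as $p\to0$:*

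$$(6-o(1))\,p\quad\text{for }\lambda=-1,\qquad (2\sqrt3-o(1))\,p\quad\text{for }\lambda=1 .$$

*Each hidden neuron emits one reference spike, waits for a layer-dependent onset, and then follows (5) from a random potential. If the rate bound is dropped, the second speed is attained by unmodified integrate-and-fire neurons started at zero.*

The last statement lies entirely within the model of Anonymous (2027). In all cases the filters are time-varying, and they turn each layer's spikes back into white noise. The input travels through this noise as a pulse of width $L^{3/4}$, so many layers work on it at once.

## 4 Consequences

**What timing is worth.** Let $v(p,\Delta)$ be the supremum of the speeds of faithful sequences in $\mathsf R_p\cap\mathsf G_\Delta$.

**Corollary 4.1.** *There are absolute constants $c,C>0$ such that, for all $p\in(0,1]$ and all integers $\Delta\ge1$,*

$$c\min\{p,1/\Delta\}\le v(p,\Delta)\le C\min\{p,1/\Delta\}.$$

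*Moreover, $v(p,\Delta)/p\to6$ as $p\Delta\to0$.*

*Proof.* Under a projection encoder all inputs have the same marginal law, so $K_{\rm sh}$ is constant. A speed above $1/d$ would, by (4), make the kernel values at overlaps $0$ and $1/2$ approach each other. This contradicts faithfulness and gives the upper bounds.

For the lower bounds, fix a small $p_0$ and apply Theorem 3.3 with $p'=\min\{p\Delta,p_0\}$, using one window for each step. Deliver the drive in the last bin of a window, and emit the resulting spike in a uniformly random bin of the next window. The firing probability is at most $p'/\Delta\le p$. Each layer costs one extra window, so the speed is $(6-o(1))p'/\Delta$ as $p'\to0$. ∎

Counting over windows much shorter than the interspike interval is thus asymptotically free. Counting over longer windows slows the network in proportion to their length.

**Pure count codes.** Suppose each layer is read through a single count, over a window of its own choice. Such a network lies in $\mathsf W_\Delta$ for every $\Delta$. For $L\le T$, take $\varepsilon=1/2$ and $\Delta=\lceil(8T/L)^3\rceil$. The exponential factor in (4) is then at most $\exp(-c\gamma L^3/T^2)$. Faithful count codes therefore need $T=\Omega(L^{3/2})$, while integrate-and-fire networks that use timing need only $T=O(L)$.

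**Learning.** Write $r$ for the coefficient of $\sqrt{\Gamma(x)\Gamma(x')}$ in (4). Under a projection encoder, take $m\le1/(2r)$ training inputs with labels in $[-1,1]$ and two test inputs, with all overlaps at most $\rho$ in modulus. The Gram matrix dominates $\Gamma(1-mr)\mathbf I$. The two test kernel vectors differ by at most $2\Gamma r\sqrt m$ in norm. Kernel ridge predictions at the test inputs therefore differ by at most $4mr$. Beyond the speed limit, such a predictor is nearly constant unless $m$ is exponential in $L$.

## 5 Conclusion

In wide causal Gaussian networks, pattern information crosses asymptotically at most six layers per interspike interval, and a simple resonant neuron attains this speed. The same interval is the temporal resolution that fast propagation requires.

These statements concern the kernel, with width sent to infinity before depth. They do not cover trained weights, since identity weights copy spikes without delay. They also exclude skip connections and recurrence. The best constant for integrate-and-fire neurons lies between $2\sqrt3$ and $6$ and is not determined here. Nor do we know whether LIF neurons with a fixed leak can have positive speed.

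## A Proofs

Sections A.1–A.4 prove the upper bounds on speed. Sections A.5–A.6 give the construction.

### A.1 Proof of the tracking inequality

Let $U(x)=\mathbb P(|Y|>x)$, $x>0$, for a symmetric variable $Y$. Let $\mathcal H_rU$ be the corresponding tail of $Y+\sqrt r\,g$, with $g$ an independent standard Gaussian. If $\varphi_r$ is the $\mathcal N(0,r)$ density, then

$$1-\mathcal H_rU(x)=\int_0^\infty[\varphi_r(x-y)-\varphi_r(x+y)]\,(1-U(y))\,dy .$$

Thus $\mathcal H_r$ is affine and order preserving. For $r>0$, the function $U_r=\mathcal H_rU$ satisfies $\partial_rU_r=\frac12U_r''$ and $U_r(0)=1$.

Call a continuous tail $U$ *spread* if, whenever $0<x_1<y_1<\dots<x_n<y_n$,

$$\sum_{i=1}^n[U(x_i)-U(y_i)]\le\tanh\Big(\frac12\sum_{i=1}^n\log\frac{y_i}{x_i}\Big). \tag{6}$$

**Lemma A.1 (Invariance).** *If $U$ is spread, so are $(U-p)_+$ and $\mathcal H_rU$.*

*Proof.* The first claim holds because $a\mapsto(a-p)_+$ is nondecreasing and 1-Lipschitz.

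For the second, induct on $n$, for all $r$ at once. The case $n=0$ is trivial. Replace each interval by $(x_i-a,y_i+a)$, where $a$ ranges over the maximal open interval on which the endpoints stay positive and strictly ordered. Put

$$\Theta(r,a)=\sum_i[U_r(x_i-a)-U_r(y_i+a)],\qquad \Lambda_i=\log\frac{y_i+a}{x_i-a},\qquad\Lambda=\sum_i\Lambda_i,$$

and let $B(a)=\tanh(\Lambda/2)$. Then $\partial_r\Theta=\frac12\partial_a^2\Theta$. With $\alpha_i=1/(x_i-a)$ and $\beta_i=1/(y_i+a)$,

$$\Lambda'=\sum_i(\alpha_i+\beta_i),\qquad \Lambda''=\sum_i(\alpha_i^2-\beta_i^2)=\sum_i\tanh(\Lambda_i/2)(\alpha_i+\beta_i)^2\le B\,\Lambda'^2 .$$

Hence $B''=\frac12(1-B^2)(\Lambda''-B\Lambda'^2)\le0$, and $\Theta-B$ is a bounded subsolution of the heat equation.

Its upper limit is nonpositive on the parabolic boundary. At $r=0$ this is the hypothesis. At an end of the range of $a$, either an interval vanishes, or two intervals merge, or $x_1-a\to0$. The induction hypothesis covers the first two cases. In the third, $B\to1$ while $\Theta\le1$. The maximum principle gives $\Theta(r,0)\le B(0)$. ∎

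**Lemma A.2 (Growth).** *Let $\Phi(U)=\int_0^\infty xU(x)^2dx$. If $U$ is spread and has bounded support, then $\Phi(\mathcal H_rU)\ge\Phi(U)+r/6$.*

*Proof.* For $r>0$, integration by parts gives

$$\frac d{dr}\Phi(U_r)=\int_0^\infty xU_rU_r''\,dx=\frac12-\int_0^\infty x(U_r')^2dx=\frac12-\int_{\mathbb R}G^2,$$

where $G(y)=-e^yU_r'(e^y)\ge0$. By Lemma A.1, $\int_EG\le\tanh(|E|/2)$ for finite unions of intervals $E$, and hence for all measurable $E$.

Let $G^*$ be the decreasing rearrangement of $G$ on $(0,\infty)$, and let $G_0(y)=\frac12\operatorname{sech}^2(y/2)$. Then $\int_0^yG^*\le\int_0^yG_0$ for all $y$. By the layer-cake formula, $\int G^*h\le\int G_0h$ for every nonnegative nonincreasing $h$. Taking $h=G^*$ and then $h=G_0$,

$$\int G^2\le\int G_0G^*\le\int G_0^2=\frac13 .$$

So the derivative is at least $1/6$. Finally, $\Phi(U_r)\to\Phi(U)$ as $r\to0$ by dominated convergence. ∎

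**Proof of Theorem 3.1.** For a law $\nu$ on $\mathbb R$, put $U_\nu(x)=1-\sup_{|E|\le2x}\nu(E)$. If $\nu$ has a density, this is the tail of its symmetric decreasing rearrangement. The Riesz rearrangement inequality states that $\iint f(a)\varphi_r(a-b)\mathbf 1_E(b)\,da\,db$ does not decrease when $f\ge0$ and $\mathbf 1_E$ are so rearranged. It gives

$$U_{\nu*\varphi_r}\ge\mathcal H_rU_\nu ,$$

which also holds for a point mass.

Let $U^{(t)}$ be the average of $U_\nu$ over the conditional laws $\nu$ of $X_t$ given $s_{\le t}$. Define $U^{(t-)}$ likewise given $s_{<t}$. These laws have densities or are point masses. Since $g_t$ is independent of $(X_{t-1},s_{<t})$, we get $U^{(t-)}\ge\mathcal H_{v_t^2}U^{(t-1)}$. For any sets $E(s_{\le t})$ of measure at most $2x$,

$$\mathbb P(X_t\in E(s_{\le t}))\le p+\mathbb P(X_t\in E(s_{<t},0)),$$

so $U^{(t)}\ge(U^{(t-)}-p)_+$. By induction $U^{(t)}\ge\bar U_t$, where

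$$\bar U_0=0,\qquad\bar U_t=(\mathcal H_{v_t^2}\bar U_{t-1}-p)_+ .$$

Choosing intervals centered at the conditional mean shows that $D_t\ge\bar D_t:=\int_0^\infty2x\bar U_t\,dx$.

Each $\bar U_t$ has bounded support and is spread by Lemma A.1. We have $U^2-(U-p)_+^2\le2pU$ and $\int2x\,\mathcal H_{v_t^2}\bar U_{t-1}\,dx=\bar D_{t-1}+v_t^2$. Lemma A.2 therefore yields

$$\Phi(\bar U_t)-\Phi(\bar U_{t-1})\ge v_t^2/6-p(\bar D_{t-1}+v_t^2).$$

Multiply by $w^t$ and sum. The left side becomes $(1-w)\sum_tw^t\Phi(\bar U_t)$. Since $\Phi(\bar U_t)\le\bar D_t/2$, this gives (3). ∎

### A.2 The correlation recursion

Let $y_t$ be the signal through which a layer is read. In $\mathsf R_p$ it is the spike $S_t$. In the other classes it is the count of the window ending at $t$, or zero if there is none. Set $y_t=0$ for $t>T$.

Apply Gram–Schmidt in time order to $y_t-\mathbb E[y_t\mid\omega_\ell]$. This gives orthogonal variables $e_1,\dots,e_T$, each of norm one or zero. Each $e_t$ is a function of $(\omega_\ell,y_{\le t})$ with $\mathbb E[e_t\mid\omega_\ell]=0$. Put

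$$R_\ell=\mathbb E\,\mathbf e(x)\mathbf e(x')^\top ,\qquad\text{so that }\|R_0\|\le\rho .$$

By causality, $(\mathbf A_\ell\tilde{\mathbf S})_t$ is a linear combination of $e_1,\dots,e_t$. We may therefore realize $\tilde H_t(x)/\sigma_\ell$ as the same combination of $g_1,\dots,g_t$, and $\tilde{\mathbf H}(x')$ likewise from $g'$. Here $g,g'$ are jointly Gaussian standard vectors, independent of $\omega=\omega_{\ell+1}$, with $\mathbb Egg'^\top=R_\ell$. Call $q$ *active* if $e_q\ne0$. The drive uses only active coordinates.

In layer $\ell+1$, let $\phi=\mathbf u^\top\mathbf e(x)$. Expand $\mathbb E[\phi\mid\omega,g]$ in Hermite polynomials of $g$. Its coefficients are symmetric tensors $f_n(\omega)$, $n\ge1$, normalized so that its squared norm is $\mathbb E\sum_n|f_n|^2\le|\mathbf u|^2$. Define $f_n'$ likewise from $\mathbf u'$ and $x'$. Mehler's formula gives

$$\mathbf u^\top R_{\ell+1}\mathbf u'=\mathbb E\sum_{n\ge1}f_n^\top R_\ell^{\otimes n}f_n' . \tag{7}$$

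By induction over layers, the law of $\omega$ and the tensors $f_n,f'_n$ depend only on the marginal laws of the two inputs, and not on $R_0$. So (7) is a fixed map $R_\ell\mapsto R_{\ell+1}$. It extends holomorphically to complex matrices of norm below one, with $\|R_{\ell+1}\|\le\|R_\ell\|$.

For shuffled inputs every $R_\ell$ vanishes. Hence $K-K_{\rm sh}=\mathbb E[(\mathbf a^\top\tilde{\mathbf S}^L(x))(\mathbf a^\top\tilde{\mathbf S}^L(x'))]$ and $\Gamma(x)=\mathbb E(\mathbf a^\top\tilde{\mathbf S}^L(x))^2$. It follows that

$$|K-K_{\rm sh}|\le\|R_L\|\sqrt{\Gamma(x)\Gamma(x')}. \tag{8}$$

### A.3 Delay in the three classes

**Lemma A.3 (Delay).** *Fix a hidden layer and condition on $\omega$. Let $v$ be supported on active coordinates, $X_t=\sum_{q\le t}v_qg_q$ and $D_t=\mathbb E\operatorname{Var}(X_t\mid y_{\le t})$. For $w=1-\kappa\in(0,1)$,*

$$\sum_tw^tD_t\ge d(1-\tau\kappa)\sum_tw^tv_t^2. \tag{9}$$

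*Proof.* For $\mathsf R_p$, use (3) and $1/(1+\tau\kappa)\ge1-\tau\kappa$.

For the other classes, let $\delta(n)$ be the least mean-square error of an $n$-level quantizer of a standard Gaussian. Classically, $\delta(2)=1-2/\pi$ and $\delta(n)\ge n^{-2}$ (Gray & Neuhoff, 1998). Active coordinates are window endpoints of the preceding layer, so they are at least $\Delta$ apart. For active $q$, let $q+j_q$ be the first endpoint of the present layer at or after $q$, with $j_q=\infty$ if there is none. We claim that

$$D_t\ge\sum_qv_q^2\Big[\mathbf 1\{q\le t<q+j_q\}+\delta(j_q+2)\,\mathbf 1\{j_q<\Delta,\ 0\le t-q-j_q<\Delta\}\Big].$$

Let $t'$ be the last endpoint not after $t$, or $0$ if there is none. The first indicator selects the coordinates in $(t',t]$, which are independent of $(X_{t'},y_{\le t})$. The second selects at most one coordinate $q$, and it satisfies $q+j_q=t'$. Reveal the noise $\xi$ and all $g_i$ with $i\le t'$ and $i\ne q$. This determines all earlier counts and leaves at most $j_q+2$ values for $y_{t'}$. The claim follows.

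In $\mathsf G_\Delta$ we have $j_q=0$. The coefficient of $w^qv_q^2$ in $\sum_tw^tD_t$ is then at least $(1-2/\pi)\Delta w^\Delta$.

In $\mathsf W_\Delta$ it is at least $w^{2\Delta}\min\{\Delta,\,j_q+\Delta/(j_q+2)^2\}$. This is at least $w^{2\Delta}\Delta^{1/3}/4$, as one sees by comparing $j_q+2$ with $2\Delta^{1/3}$. In both cases conclude with $w^n\ge1-n\kappa$. ∎

### A.4 Proof of the speed limit

Put $|\mathbf u|_w^2=\sum_tw^{-t}|u_t|^2$, and let $\|R\|_w$ be the supremum of $|\mathbf u^\top R\mathbf u'|$ over $|\mathbf u|_w=|\mathbf u'|_w=1$. Then $\|R\|_w\le\|R\|\le w^{-T}\|R\|_w$. In this norm a delay becomes a contraction.

**Lemma A.4 (Contraction).** *Let $0<\kappa<1/\tau$, $w=1-\kappa$ and $F=1-\kappa d(1-\tau\kappa)$. If $R_\ell$ is complex with $\|R_\ell\|\le\rho_0<1$, then*

$$\|R_{\ell+1}\|_w\le[1-(1-\rho_0)(1-F)]\,\|R_\ell\|_w .$$

*Proof.* Put $a_n^2=\mathbb E\sum_{t_1,\dots,t_n}w^{-t_1}|f_n(t_1,\dots,t_n)|^2$. We first show

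$$\sum_{n\ge1}a_n^2\le|\mathbf u|_w^2,\qquad a_1^2\le F|\mathbf u|_w^2. \tag{10}$$

It suffices to treat real $\mathbf u$, since real and imaginary parts contribute separately.

The sum $\sum_{q<t}u_q\mathbb E[e_q\mid\omega,g]$ depends only on $(\omega,g_{<t})$. So the coefficients with some index at least $t$ have total mean square at most $\sum_{q\ge t}u_q^2$. The same bound holds for those with $t_1\ge t$. Summation by parts against the increasing weights $w^{-t}$ gives the first inequality.

For the second, let $\phi_t$ be the martingale differences of $\phi$ in the filtration $\sigma(\omega,y_{\le t})$. The same argument gives $\sum_tw^{-t}\mathbb E\phi_t^2\le|\mathbf u|_w^2$.

Now condition on $\omega$ and take $v_t=w^{-t}f_1(t)$, which is supported on active coordinates. Let $M_t$ be the martingale differences of $X=\sum_tv_tg_t$ in that filtration, and put $Q=\sum_tw^tv_t^2=\sum_tw^{-t}f_1(t)^2$. Causality gives $\sum_{q\le t}\mathbb EM_q^2=\sum_{q\le t}v_q^2-D_t$. By (9),

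$$\sum_tw^t\mathbb EM_t^2=Q-\kappa\sum_tw^tD_t\le FQ .$$

Therefore

$$Q=\mathbb E[\phi X]=\sum_t\mathbb E[\phi_tM_t]\le\Big(\sum_tw^{-t}\mathbb E\phi_t^2\Big)^{1/2}(FQ)^{1/2}.$$

Thus $Q\le F\sum_tw^{-t}\mathbb E\phi_t^2$, and averaging over $\omega$ proves (10).

Take $|\mathbf u|_w=|\mathbf u'|_w=1$. In (7), use the weighted norm on the first tensor factor and the ordinary norm on the others. Then

$$|\mathbf u^\top R_{\ell+1}\mathbf u'|\le\|R_\ell\|_w\sum_n\rho_0^{n-1}a_na_n'\le\|R_\ell\|_w\Big[(1-\rho_0)a_1a_1'+\rho_0\sum_na_na_n'\Big].$$

By (10), the bracket is at most $(1-\rho_0)F+\rho_0$. ∎

**Proof of Theorem 3.2.** If $\rho=0$, all $R_\ell$ vanish. Otherwise, start (7) from $zR_0/\rho$ with $|z|<1$. The result $R_L(z)$ is holomorphic and satisfies $\|R_L(z)\|\le|z|$.

Take $\rho_0=\varepsilon/8$ and $\kappa=\varepsilon/(8\tau)\le\varepsilon/8$. For $|z|\le\rho_0$, Lemma A.4 and $w^{-T}\le e^{\kappa T/(1-\kappa)}$ give

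$$\|R_L(z)\|\le|z|\exp\Big(\kappa dL\Big[\frac{1-\varepsilon}{1-\varepsilon/8}-(1-\varepsilon/8)^2\Big]\Big)\le|z|e^{-E},\qquad E=\frac{\varepsilon^2dL}{16\tau},$$

because the bracket is at most $-5\varepsilon/8$.

For Euclidean unit vectors $\mathbf u,\mathbf u'$, the holomorphic function $\mathbf u^\top R_L(z)\mathbf u'/z$ is thus bounded by $1$ on the unit disc and by $e^{-E}$ on $|z|\le\rho_0$. Hadamard's three-circles theorem bounds it by $e^{-\gamma E}$ at $z=\rho$. Hence $\|R_L\|\le\rho e^{-\gamma E}$, and (8) gives (4). ∎

### A.5 The two neurons

Drive (5) by $h_t=b+g_t$, with independent standard Gaussians $g_t$. For the resonator take $b=0$ and $\vartheta^2=1/p$. For the integrator take $b=p\vartheta$ and $\vartheta^2=\sqrt3/p$.

**Lemma A.5 (Stationary error).** *For small $p$, the chain $z_t$ has a unique stationary law, with firing probability at most $p$. Its variance $D$ is at most $(1+o(1))/(6p)$ for the resonator and $(1+o(1))/(2\sqrt3\,p)$ for the integrator. Started from this law or from zero, the chain satisfies $\operatorname{Var}z_t\to D$ and $|\operatorname{Cov}(z_t,z_q)|\le C\chi^{|t-q|}$, with $C$ and $\chi<1$ depending on $p$.*

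*Proof.* **Mixing.** The increment $|z_2|-|z_0|$ is bounded in modulus by $2\vartheta+2b+|g_1|+|g_2|$. As $z_0\to\pm\infty$ it converges to a Gaussian with negative mean. That mean is $-\vartheta$ for the resonator, and $2(b-\vartheta)$ or $-2b$ for the integrator. So for all small $a>0$, the function $\mathcal V(z)=e^{a|z|}$ satisfies $\mathbb E[\mathcal V(z_2)\mid z_0]\le\chi_0\mathcal V(z_0)+C$ with $\chi_0<1$.

Below $\vartheta$, the transition density dominates a Gaussian density. This gives a common minorizing measure for all starting points in any bounded set. Under these drift and minorization conditions, Harris' theorem (Hairer & Mattingly, 2011) gives a unique stationary law $\varpi$ and

$$|\mathbb E[f(z_t)\mid z_0]-\varpi(f)|\le C\chi^t\mathcal V(z_0)\qquad\text{whenever }|f|\le\mathcal V .$$

The drift condition at $2a$ bounds $\mathbb E\mathcal V(z_t)^2$ uniformly in $t$. The claims on variance and covariance follow.

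**Overshoot.** Let $\iota_t=(u_t-\vartheta)_+$, so that $z_t\le\vartheta+(\iota_t-\vartheta)_+$. For the integrator, where $b\le1$,

$$\iota_t\le(\iota_{t-1}-\vartheta)_++1+|g_t| .$$

For the resonator, $u_t\le g_t$ if $s_{t-1}=1$, and $u_t=z_{t-2}-g_{t-1}+g_t$ otherwise. Hence

$$\iota_t\le(\iota_{t-2}-\vartheta)_++|g_{t-1}|+|g_t| .$$

In both cases $\mathbb Ee^{\iota_t}\le C_0(1+e^{-\vartheta}\mathbb Ee^{\iota_{t-j}})$, with $j\in\{1,2\}$ and an absolute constant $C_0$. For large $\vartheta$, induction from $z_0=0$ gives $\mathbb Ee^{\iota_t}\le2C_0$. By Fatou's lemma this also holds in stationarity.

**Moments.** Let $\bar p$ be the stationary firing probability. Splitting on the event $\iota\le\sqrt\vartheta$ gives, in stationarity and for $1\le j\le4$,

$$\mathbb E(\lambda z+b+g)^j-\mathbb Ez^j=\mathbb E\big[((\vartheta+\iota)^j-\iota^j)s\big]=(1+o(1))\,\bar p\,\vartheta^j+O(\vartheta^{-10}). \tag{11}$$

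For the resonator, $j=2$ reads $1=\mathbb E[(\vartheta^2+2\vartheta\iota)s]$. Thus $\bar p\le p$ and $\bar p\vartheta^2\to1$. Then $j=4$ gives $6\mathbb Ez^2+3=(1+o(1))/p$.

For the integrator, $j=1$ gives $\bar p=p$ exactly. Put $c=p\vartheta^2=\sqrt3$, so that $b=c/\vartheta$. The cases $j=2,3$ give

$$\frac{\mathbb Ez}{\vartheta}\to\frac{c-1}{2c},\qquad\frac{\mathbb Ez^2}{\vartheta^2}\to\frac13-\frac{c-1}{2c^2}.$$

Hence $pD\to c/12+1/(4c)=1/(2\sqrt3)$. ∎

### A.6 Proof of attainment

The filters must restore the shape of the signal after each layer. The next lemma does this causally, by the rotation argument familiar from the Schur–Horn theorem.

**Lemma A.6 (Reshaping).** *Let $E_1\subset\dots\subset E_n$ be finite-dimensional subspaces of a real Hilbert space, with projections $P_j$ and $\dim E_j\ge j+1$. Suppose $\sum_{i\le j}c_i^2\le\|P_jX\|^2$ for all $j$. Then there are orthonormal $e_j\in E_j$ with $\langle e_j,X\rangle=c_j$.*

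*Proof.* Given $e_1,\dots,e_{j-1}$, their orthogonal complement in $E_j$ has dimension at least two. The projection of $X$ on it has squared norm $\|P_jX\|^2-\sum_{i<j}c_i^2\ge c_j^2$. Its unit sphere is connected, so $\langle\cdot,X\rangle$ takes the value $c_j$ there. ∎

**Proof of Theorem 3.3.** Fix a neuron from Lemma A.5 and put

$$k=\lfloor D\rfloor+1,\qquad N=\lceil L^{3/4}\rceil,\qquad T=kL+3N .$$

We construct a faithful sequence, whose speed is then $1/k$. Constants below depend on $p$ but not on $L$.

**Schedule.** Each hidden neuron fires once, at a uniformly random time among the first $\lceil1/p\rceil$ bins. The sum of these bins is $1$, so a causal linear filter can subtract constants.

Layer $\ell$ then waits until $t_\ell=N+(\ell-1)k$ and draws its potential from the stationary law. At time $t_\ell+j$, its *local time* $j$, it receives $b+g_j$. To produce this drive, take $\mu=0$ and $\sigma=1$, and let the preceding filter output orthonormal centered variables $e_j$ at the times $t_\ell+j$. By (1), the $g_j$ are then independent standard Gaussians and $\omega$ is trivial. The network lies in $\mathsf R_p$.

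Causality requires that the variable $e_j$ formed from layer $\ell$ use spikes only up to local time $j+k$. Let $E_j$ be the span of the centered spikes $s_1,\dots,s_{j+k}$. Every spike pattern has positive probability, so $\dim E_j=j+k$.

**One layer.** Let $\beta_j=\min\{j,2N-j\}_+$ and $v_j=\lambda^j\beta_j$. Put $X=\sum_jv_jg_j$, $X_t=\sum_{j\le t}v_jg_j$ and $V_t=\sum_{j\le t}\beta_j^2$. By (5), $g_j=z_j-\lambda z_{j-1}+\vartheta s_j-b$. Summation by parts shows that $X_t$ is an affine function of $s_{\le t}$ plus

$$\lambda^t\beta_tz_t-\sum_{j=0}^{t-1}\lambda^j(\beta_{j+1}-\beta_j)z_j .$$

By Lemma A.5, the distance $\epsilon_t$ from $X_t$ to the span of the centered spikes up to $t$ is at most $\beta_t\sqrt{\operatorname{Var}z_t}+C\sqrt t$.

Let $t=j+k$. Since $X-X_t$ is independent of $s_{\le t}$, we have $\|P_jX\|^2=V_t-\epsilon_t^2$. Also $V_t-V_j\ge k\beta_t^2-2k^2\beta_t$, and $\operatorname{Var}z_t\to D<k$. So there are constants $c_1,C_1,J>0$ with

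$$\|P_jX\|^2\ge V_j+c_1\beta_t^2-C_1t\qquad(J\le j\le2N).$$

Enlarge $J$ so that $J\ge C_1/c_1$. If $t\le N$, then $\beta_t=t$ and the right side is at least $V_j$. If $t>N$, then $V_j\ge(N-k)^3/3$ while $t\le2N+k$. In both cases

$$\|P_jX\|^2\ge\alpha^2V_j,\qquad\text{for some }\alpha=1-O(N^{-2}),\ \alpha\le1 .$$

This extends to $j>2N$, where $V_j$ is constant.

Apply Lemma A.6 with $c_j=\alpha v_j\mathbf 1\{j\ge J\}$, and let the resulting $e_j$ define $\mathbf A_\ell$. The matrix $C_\ell=(\mathbb Ee_jg_q)_{j,q}$ has norm at most one, and $|C_\ell v-\alpha v|=O(1)$. The support of $v$ fits in every layer because $T-t_{L+1}=2N$. With $\hat v=v/|v|$ and $|v|^2\ge N^3/3$,

$$|C_L\cdots C_1\hat v-\hat v|=O(LN^{-2}+LN^{-3/2})\to0. \tag{12}$$

**Encoder.** Let $Z=\langle\eta,x\rangle$ and split $\mathbb R$ into $N$ intervals of equal Gaussian measure. In bin $t\le N$, an input neuron fires if $Z$ lies in the $t$-th interval. In each later bin it fires if $Z$ lies in a small subinterval of the first interval. These subintervals are chosen disjoint, leaving positive measure uncovered.

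The centered spikes up to time $N+j$ span a space of dimension $N+j-1$. The projection of $Z$ on it has norm at least $\alpha_0$, the norm of the conditional mean of $Z$ given its interval, and $\alpha_0\to1$. Lemma A.6 supplies orthonormal $e_j$ with $\mathbb Ee_jZ=\alpha_0\hat v_j$. They define $\mathbf A_0$.

**Kernel.** Read out $\sum_j\hat v_je_j$ from layer $L$, so that $K(x,x)=1$. For $x\ne x'$, consider the cross-moment matrix of the $e_j$ as a function of $\langle x,x'\rangle$. At the encoder, Mehler's formula makes it a power series without constant term, whose coefficients are positive semidefinite and sum to at most $\mathbf I$. Formula (7), with $f_n'=f_n$ for $\mathbf u'=\mathbf u$, preserves these properties. It conjugates the linear coefficient by $C_\ell$. Hence

$$K(x,x')=\sum_{n\ge1}\nu_n\langle x,x'\rangle^n,\qquad\nu_n\ge0,\quad\sum_n\nu_n\le1,\quad\nu_1=\alpha_0^2\langle\hat v,C_L\cdots C_1\hat v\rangle^2 .$$

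By (12), $|K(x,x')-\langle x,x'\rangle|\le2(1-\nu_1)\to0$ uniformly. Lemma A.5 gives the two stated values of $1/k$.

**Unmodified integrators.** Start at zero, and apply biases $3\vartheta/2$ and $-\vartheta/2$ in the first two bins. This produces the reference spike and returns the potential to zero, where it stays until onset. The stationary start was used only for the rate bound, so the rest of the proof is unchanged. Almost surely no potential equals $\vartheta$, so each of these networks is a limit of finite ones. ∎
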